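# Distributed Convex Learning with Pure Differential Privacy in Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

When several nodes jointly minimize an empirical risk, each message reveals something about their data, and under pure $\varepsilon$-differential privacy these losses add up over the iterations. A trusted curator avoids this problem: on $n$ records, the exponential mechanism has excess risk $O(d/(\varepsilon n))$ for convex losses that are Lipschitz in any $d$-dimensional norm. We show that any fixed number of nodes can match this rate up to two logarithmic factors, in every norm, with no trusted party and with the entire transcript $\varepsilon$-differentially private.

For $N$ nodes with at least $B$ records each, the excess risk is $\tilde O\big(\frac{d}{\varepsilon B}\min\{1,\sqrt{d/N}\}\big)$ with probability $1-e^{-d}$. At this confidence the bound is nearly optimal in the worst case over norms. For $\ell_\infty$ and $\ell_2$ it improves to the nearly optimal $\tilde O(d/(\varepsilon B\sqrt N))$, which also gives the rate for distributed submodular minimization. The method is a modified dual averaging in which nodes redraw their noise from a Gibbs distribution determined by the current dual variable.

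## 1 Introduction

Many learning problems involve data held by parties that cannot pool it. The parties instead alternate local computation with message passing, using subgradient methods, dual averaging (Nesterov, 2009; Duchi et al., 2012) or ADMM. The geometry depends on the task. Sparse models lead to the $\ell_1$ norm, low-rank models to the nuclear norm, and relaxations of combinatorial problems to the $\ell_\infty$ norm.

An observer of this process sees every intermediate message, so a privacy guarantee must cover all of them. Zhang and Zhu (2017) made a single iteration of ADMM $\varepsilon$-differentially private. Zhang, Khalili and Liu (2018) bounded the loss over the whole run and studied how to trade it against accuracy. Other pure-privacy guarantees for the whole run use decaying step sizes and strong convexity (Huang et al., 2015), or protect only affine changes of a local objective (Maithripala et al., 2026). Under the weaker $(\varepsilon,\delta)$ notion, the optimal Euclidean rates are known (Lowy and Razaviyayn, 2023; Gao et al., 2024). Those results rely on a privacy loss that grows as the square root of the number of iterations, and pure privacy has no such composition theorem (see also Lowy, 2026).

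The benchmark is a trusted curator running the exponential mechanism (McSherry and Talwar, 2007; Bassily et al., 2014). It reaches excess risk $\alpha$ with $O(d/(\varepsilon\alpha))$ records, whatever the norm. For a fixed number of nodes, the standard analysis of noisy subgradient descent in a general norm asks for $d^2/(\varepsilon\alpha^2)$ records (Section 2.4). Even an optimal Euclidean algorithm would give only $d^{3/2}/(\varepsilon\alpha)$, because replacing a norm by a Euclidean one can cost a factor $\sqrt d$.

In this paper we show that $\tilde O(d/(\varepsilon\alpha))$ records per node suffice in every norm. We assume no smoothness, strong convexity, linear-model structure or similarity between the local datasets. Each node masks its accumulated subgradients with the binary tree noise of Dwork et al. (2010) and Chan et al. (2011). The new step is to draw that noise from a distribution that favors a low value of the dual potential. The regret caused by the noise then grows only logarithmically with the number of iterations, although the query points depend on the noise.

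Section 2 gives the model. Section 3 introduces the modified algorithm and analyzes its convergence. Section 4 states its privacy guarantee and the main result, Theorem 4.2. Lower bounds follow in Section 5, a discussion in Section 6 and conclusions in Section 7. Proofs are in the supplementary material.

## 2 Preliminaries

### 2.1 Problem Formulation

There are $N$ nodes on a connected undirected graph. A node broadcasts a vector by having it relayed along the edges. Node $i$ holds a dataset $D_i=\{x_i^n\}_{n=1}^{B_i}$, and $B=\min_i B_i$.

Fix an arbitrary norm $\|\cdot\|$ on $\mathbb R^d$, with dual norm $\|\cdot\|_*$. The nodes want to solve

$$
\min_{f\in W}\ O(f)=\frac1N\sum_{i=1}^N O_i(f),\qquad O_i(f)=\frac1{B_i}\sum_{n=1}^{B_i}\ell(f,x_i^n).
$$

Let $f^*$ be a minimizer. The excess risk of $f\in W$ is $\mathcal E(f)=O(f)-O(f^*)$.

***Assumption 1:*** $W$ is a nonempty closed convex subset of the unit ball of $\|\cdot\|$.

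***Assumption 2:*** Each $\ell(\cdot,x)$ is convex and $1$-Lipschitz on $\mathbb R^d$ with respect to $\|\cdot\|$.

For radius $R$ and Lipschitz constant $G$, all risk bounds are multiplied by $GR$. A loss given only on $W$ can be extended as $\min_{w\in W}\{\ell(w,x)+\|f-w\|\}$. We fix a measurable choice of subgradient $\nabla\ell(f,x)$, and define $\nabla O_i$ and $\nabla O$ by averaging. All these vectors have dual norm at most $1$.

### 2.2 Conventional Dual Averaging

By John's theorem we may choose coordinates in which the Euclidean norm $|\cdot|$ satisfies $\|f\|\le|f|\le\sqrt d\,\|f\|$. Then $|g|\le\|g\|_*$. Define the dual potential

$$
\phi(\Lambda)=\max_{f\in W}\Big\{\langle f,\Lambda\rangle-\tfrac12|f|^2\Big\}.
$$

Its gradient is the Euclidean projection onto $W$, which is nonexpansive. Hence $\phi$ is $1$-Lipschitz in $\|\cdot\|_*$, and

$$
\langle f^*,\Lambda\rangle-\tfrac d2\le\phi(\Lambda)\le\|\Lambda\|_*,\qquad
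\phi(\Lambda+v)\le\phi(\Lambda)+\langle\nabla\phi(\Lambda),v\rangle+\tfrac12\|v\|_*^2. \tag{1}
$$

We start from the version of dual averaging that queries the running average (Nesterov and Shikhman, 2015; Cutkosky, 2019):

$$
z(t)=\nabla\phi(\Lambda(t-1)),\qquad f(t)=\frac1t\sum_{r\le t}z(r),\qquad \Lambda(t)=\Lambda(t-1)-\eta\nabla O(f(t)).
$$

### 2.3 Differential Privacy

Two collections of local datasets are neighboring if one is obtained from the other by replacing one record at one node. A randomized algorithm $\mathcal A$ is $\varepsilon$-differentially private (Dwork et al., 2006) if $\Pr(\mathcal A(D)\in E)\le e^\varepsilon\Pr(\mathcal A(\hat D)\in E)$ for all neighboring $D,\hat D$ and all measurable $E$.

### 2.4 Private ADMM proposed in Zhang, Khalili and Liu (2018)

The penalty perturbation method applies to twice differentiable losses of a linear classifier. It adds independent noise in every iteration, and its privacy bound is a sum with one term per iteration. Its convergence theorems concern the noiseless algorithm, and accuracy under noise is assessed experimentally.

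The subgradient method shows what such a sum costs. If the budget is split over $T$ iterations, each node adds noise of Euclidean size about $Td/(\varepsilon B)$. Since $W$ has Euclidean radius up to $\sqrt d$, the usual bound is

$$
\sqrt d\,\Big(\frac1{\sqrt T}+\frac{d\sqrt T}{\varepsilon B\sqrt N}\Big).
$$

At best this is of order $d/(\varepsilon B\sqrt N)^{1/2}$. We will improve both the power of $d$ and the power of $B$.

## 3 Modified Dual Averaging (M-DA)

### 3.1 Making the noise respond to the dual variable

The parameters are a depth $L\ge1$, a step size $\eta>0$ and a coupling strength $\beta\in(0,\frac14]$. Put $K=2^L$ and $T=NK/2$. Let

$$
q(\xi)\propto\exp(-\|\xi\|_*)
$$

be the noise density of Hardt and Talwar (2010).

Node $i$ keeps a private sum $s_i$, initially $0$. It also keeps private noise registers $\xi_{i,0},\dots,\xi_{i,L-1}$, initially independent with density $q$. Its message $m_i$ and the public dual variable $\Lambda$ are

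$$
m_i=s_i+\sum_{l=0}^{L-1}\xi_{i,l},\qquad \Lambda=s_0+\sum_{i=1}^N m_i. \tag{2}
$$

The public vectors $s_0$ and $y(0)$ are independent and uniform on the unit balls of $\|\cdot\|_*$ and $\|\cdot\|$, respectively. A public schedule $i(1),\dots,i(T)$ consists of independent uniformly random nodes.

In iteration $t$ all nodes compute

$$
z(t)=\nabla\phi(\Lambda(t-1)),\qquad y(t)=y(t-1)+z(t),\qquad f(t)=y(t)/t. \tag{3}
$$

Let $i=i(t)$ and $g(t)=\nabla O_i(f(t))$, and suppose this is the $k$-th turn of node $i$. If $k\ge K$, the node stays silent. Otherwise let $2^j$ be the largest power of two dividing $k$. The node first sets

$$
s_i\leftarrow s_i-\eta g(t),\qquad c=s_0+\sum_{i'\ne i}m_{i'}+s_i+\sum_{l>j}\xi_{i,l}. \tag{4}
$$

It then redraws $(\xi_{i,0},\dots,\xi_{i,j})$ from the density

$$
\frac1{Z_j(c)}\,\exp\Big(-\beta\phi\Big(c+\sum_{l\le j}\xi_{i,l}\Big)\Big)\prod_{l\le j}q(\xi_{i,l}) \tag{5}
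$$

and broadcasts its new $m_i$. The normalizing constant $Z_j(c)$ is finite because $\beta<1$. The argument of $\phi$ in (5) is the new dual variable $\Lambda(t)$.

The output is $\bar z=\frac1T\sum_t z(t)\in W$.

### 3.2 Convergence Analysis

The first lemma is the known reduction from excess risk to regret, adjusted for the random start $y(0)$.

**Lemma 3.1** (after Cutkosky, 2019). *Under Assumptions 1 and 2,*

$$
T\,\mathcal E(\bar z)\le 2+\sum_{t=1}^T\langle\nabla O(f(t)),z(t)-f^*\rangle .
$$

Call a schedule *balanced* if every node has fewer than $K$ turns. The norm enters the regret bound only through

$$
\Psi(a)=\sup_{\|f\|\le1}\ \ln\mathbb E_{\xi\sim q}\,e^{a\langle f,\xi\rangle}.
$$

**Theorem 3.1.** *Fix a balanced schedule and $\delta\in(0,1)$. With probability at least $1-2\delta$,*

$$
\eta\sum_{t=1}^T\langle g(t),z(t)-f^*\rangle\le\rho,
$$

*where*

$$
\rho=\frac{d\ln\big(25(T+1)(1+\eta T)\big)+2NL\,\Psi(2\beta)+2\ln(1/\delta)}{\beta}+\frac{\eta^2T+d+4}{2}.
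$$

Noise is redrawn $T$ times, but $\rho$ charges only for the $NL$ registers present at any one time.

### 3.3 Convergence Rate Analysis

**Theorem 3.2.** *With probability at least $1-3\delta-Ne^{-K/6}$,*

$$
\mathcal E(\bar z)\le\frac{\rho}{\eta T}+\sqrt{\frac{32\ln(1/\delta)}{T}}+\frac2T .
$$

To make this rate explicit we bound $\Psi$.

**Lemma 3.2.** *Let $0\le a\le\frac12$. For every norm, $\Psi(a)\le\min\{2da,\ 2d^2a^2\}$. For the $\ell_\infty$ and $\ell_2$ norms, $\Psi(a)\le2da^2$.*

## 4 Private M-DA

Algorithm 1 sets the parameters for a given privacy budget.

> **Algorithm 1: Gibbs perturbation (GP) method**
>
> **Parameter:** $L=\lceil2\log_2(16\,d\varepsilon BN)\rceil$, $K=2^L$, $T=NK/2$, $\eta=\varepsilon B/(3LK)$, and $\beta$ as in Theorem 4.2.
>
> **Initialize:** Draw $s_0$, $y(0)$ and the schedule. Every node draws its registers from $q$ and broadcasts $m_i$.
>
> **For** $t=1,\dots,T$:
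> 1. All nodes compute (3).
> 2. If this is turn $k<K$ of node $i(t)$, it performs (4) and (5) and broadcasts its new message.
> 3. All nodes update $\Lambda(t)$ by (2).
>
> **Output:** $\bar z$.

**Definition 4.1.** The *transcript* of a protocol consists of its public randomness, all messages sent along all edges, and its output. The protocol is *$\varepsilon$-private* if the map from the datasets to the transcript is $\varepsilon$-differentially private.

This is the requirement imposed by Zhang, Khalili and Liu (2018).

**Theorem 4.1.** *M-DA is $(3LK\eta/B)$-private. In particular, Algorithm 1 is $\varepsilon$-private.*

Combining this with Section 3 gives the main result.

**Theorem 4.2.** *Let Assumptions 1 and 2 hold, and let $\varepsilon B\ge1$. There is an absolute constant $C$ such that, for all datasets, the following bounds on the output of Algorithm 1 hold in expectation and with probability at least $1-e^{-d}$.*

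*(a) For every norm, with $\beta=1/(4\min\{N,\sqrt{dN}\})$,*

$$
\mathcal E(\bar z)\le C\,\frac{d\,L^2}{\varepsilon B}\,\min\Big\{1,\sqrt{\frac dN}\Big\}.
$$

*(b) For the $\ell_\infty$ and $\ell_2$ norms, with $\beta=1/(4\sqrt N)$,*

$$
\mathcal E(\bar z)\le C\,\frac{d\,L^2}{\varepsilon B\sqrt N}.
$$

## 5 Lower Bounds

We now consider arbitrary protocols, in which each message depends on the sender's data, its private randomness and the earlier transcript. Computation, message length and the number of rounds are unrestricted.

**Theorem 5.1.** *Let $W$ be the unit ball, let every $B_i=B$, and suppose $8\varepsilon\le d\le8\varepsilon B$. There are absolute constants $c_0,C_0>0$ with the following property. In each case below there is a loss satisfying Assumption 2 such that every $\varepsilon$-private protocol, on some dataset, has an output $\hat f\in W$ with the stated error.*

*(a) For every norm, $\mathcal E(\hat f)\ge c_0\,d/(\varepsilon BN)$ with probability at least $\frac12$. This holds even for a trusted curator.*

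*(b) For the $\ell_\infty$ and $\ell_2$ norms, $\mathbb E\,\mathcal E(\hat f)\ge c_0\,d/(\varepsilon B\sqrt N)$.*

*(c) For the $\ell_1$ norm, if $\min\{N,d\}\ge C_0\ln(2d)$, then with probability greater than $e^{-d}$,*

$$
\mathcal E(\hat f)\ge c_0\,\frac d{\varepsilon B}\min\Big\{1,\sqrt{\frac dN}\Big\}.
$$

In this parameter range, part (a) shows that for fixed $N$ the minimax rate is $\tilde\Theta(d/(\varepsilon B))$ in every norm, with or without a curator. Part (b) matches Theorem 4.2(b) for all $N$. For $d$ above an absolute constant, parts (a) and (c) match Theorem 4.2(a) for all $N$, in the worst case over norms at confidence $1-e^{-d}$. All these matches are up to logarithmic factors.

Part (a) is the packing argument of Hardt and Talwar (2010). Parts (b) and (c) use the view of private protocols as low-information protocols, due to McGregor et al. (2010).

## 6 Discussion

### 6.1 Higher accuracy

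Tree noise has been combined with dual averaging before (Thakurta and Smith, 2013; Kairouz et al., 2021), and with queries at the running average (Zhang, Tran and Cutkosky, 2022). Those methods draw the noise independently of the iterates. For linear losses fixed in advance, such noise costs only an additive term (Agarwal and Singh, 2017). For convex losses, later subgradients depend on noise that is still in the registers, and that argument fails.

Two properties of M-DA control this dependence. The redraw (5) preserves a Gibbs measure. The steps (3) and (4) preserve volume, because the subgradient depends on the past only through $y(t)$. Together they permit the change of measure behind Jarzynski's (1997) work identity and annealed importance sampling (Neal, 2001). The whole dependence on the noise is then paid for by the logarithm of a volume in $\mathbb R^{2d}$, which is the first term of $\rho$. This argument does not use Euclidean structure.

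### 6.2 Stronger privacy

The loss in Theorem 4.1 depends on the total step length $K\eta$ of a node. With that length fixed, taking more and smaller steps increases the loss only through $L=\log_2K$. This lets us make the discretization error and the error from sampling nodes negligible.

The proof changes only the noise of the node whose record differs. The guarantee therefore continues to hold if all other nodes reveal their data and noise.

### 6.3 Generalization & comparison

The $\ell_\infty$ case gives a combinatorial application.

**Corollary 6.1.** *Suppose each record is a submodular function from subsets of $\{1,\dots,d\}$ to $[0,1]$, and $\varepsilon B\ge1$. An $\varepsilon$-private protocol finds a set with expected excess objective value $O(dL^2/(\varepsilon B\sqrt N))$. In the range of Theorem 5.1 this is optimal up to the factor $L^2$.*

Several questions remain open.

- We do not know whether the logarithmic factors are needed.
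- For general norms and growing $N$, Theorem 5.1(c) concerns high confidence. The optimal expected error may be smaller than Theorem 4.2(a).
- We assume exact sampling from the log-concave density (5), as is usual for the exponential mechanism, and do not analyze its running time.
- The number of iterations, $O(N(d\varepsilon BN)^2)$, has not been optimized.

## 7 Conclusions

A fixed number of nodes can solve any Lipschitz convex learning problem, in any norm, with a purely private transcript and nearly the worst-case accuracy of a trusted curator. The accumulation of privacy loss over iterations therefore costs at most logarithmic factors. The main idea is to draw the noise from a Gibbs distribution for the same potential that drives the optimization.

# Supplementary materials

## A Proof of Lemma 3.1

For $t\ge2$, apply the subgradient inequality at $f(t)$ to both $f(t-1)$ and $f^*$:

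$$
\begin{aligned}
tO(f(t))-(t-1)O(f(t-1))-O(f^*)
&\le\langle\nabla O(f(t)),\,tf(t)-(t-1)f(t-1)-f^*\rangle\\
&=\langle\nabla O(f(t)),\,z(t)-f^*\rangle .
\end{aligned}
$$

For $t=1$ we have $f(1)=z(1)+y(0)$, so

$$
O(f(1))-O(f^*)\le\langle\nabla O(f(1)),z(1)-f^*\rangle+1.
$$

Sum over $t$. Since $\|\bar z-f(T)\|\le1/T$, we also have $TO(\bar z)\le TO(f(T))+1$, and the lemma follows. ∎

## B Proof of Theorem 3.1

**The state.** Let $s=s_0+\sum_is_i$. Let $\boldsymbol\xi$ be the list of all $NL$ registers and $\Xi$ their sum, so that $\Lambda=s+\Xi$. On states $X=(y,s,\boldsymbol\xi)$ define

$$
H(X)=\beta\phi(s+\Xi),\qquad \mu(dX)=dy\;ds\prod_{i,l}q(\xi_{i,l})\,d\xi_{i,l}.
$$

The schedule is fixed and balanced, so iteration $t$ consists of two operations on $X$.

The first is the map $\Theta_t$ that replaces $y$ by $y'=y+\nabla\phi(s+\Xi)$ and then replaces $s$ by $s-\eta\nabla O_{i(t)}(y'/t)$. Each replacement translates one variable by a measurable function of the others. So $\Theta_t$ is a bijection, and by Fubini's theorem it preserves $\mu$.

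The second is the redraw (5). It samples some registers from their conditional distribution, given all other coordinates, under the $\sigma$-finite measure $e^{-H}\mu$. It is therefore a Markov kernel that preserves $e^{-H}\mu$.

**A weighted law.** Put

$$
w(t)=\phi\big(\Lambda(t-1)-\eta g(t)\big)-\phi(\Lambda(t-1)),\qquad U(t)=\phi(\Lambda(0))+\sum_{r\le t}w(r).
$$

Define a measure on states by $\nu_t(E)=\mathbb E\big[e^{-\beta U(t)}\mathbf 1\{X(t)\in E\}\big]$. Let $v$ be the product of the volumes of the two unit balls. We claim that, as measures,

$$
\nu_t\le v^{-1}e^{-H}\mu\qquad(0\le t\le T). \tag{6}
$$

The law of $X(0)$ is at most $v^{-1}\mu$, and $\beta U(0)=H(X(0))$. This proves the case $t=0$.

For the induction step, note that $\beta w(t)=H(\Theta_tX)-H(X)$ at $X=X(t-1)$. Hence $\nu_t$ is obtained from $\nu_{t-1}$ by three order-preserving operations:

1. Multiply by $e^{H-H\circ\Theta_t}$. This turns the bound into $v^{-1}e^{-H\circ\Theta_t}\mu$.
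2. Push forward by $\Theta_t$. This turns it into $v^{-1}e^{-H}\mu$.
3. Apply the redraw kernel, which leaves that measure unchanged.

This proves (6).

**An exponential moment.** Let $\Gamma=\ln\mathbb E\,e^{\beta\|\Xi\|_*}$, where the registers are independent with density $q$. We always have $\|y(T)\|\le T+1$ and $\|s(T)\|_*\le1+\eta T$. Integrate $e^{\beta\phi(s)}$ against (6) over this region, and use $\phi(s)-\phi(s+\Xi)\le\|\Xi\|_*$. This gives

$$
\mathbb E\,e^{\beta(\phi(s(T))-U(T))}\le(T+1)^d(1+\eta T)^d\,e^{\Gamma}.
$$

The initial registers are independent, and $\phi(\Lambda(0))\le1+\|\Xi(0)\|_*$. Two applications of Markov's inequality now show that, with probability at least $1-2\delta$,

$$
\phi(s(T))-\sum_{t}w(t)\le1+\frac{d\ln\big((T+1)(1+\eta T)\big)+2\Gamma+2\ln(1/\delta)}\beta. \tag{7}
$$

The unit ball of $\|\cdot\|$ contains a $\frac12$-net with at most $5^d$ points. The norm $\|\Xi\|_*$ is at most twice the maximum of $\langle f,\Xi\rangle$ over this net. Therefore

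$$
\Gamma\le d\ln5+NL\,\Psi(2\beta). \tag{8}
$$

**The regret.** By (1) and $s(T)=s_0-\eta\sum_tg(t)$,

$$
\eta\langle g(t),z(t)\rangle\le-w(t)+\frac{\eta^2}2,\qquad
-\eta\sum_t\langle g(t),f^*\rangle\le\phi(s(T))+\frac d2+1.
$$

Sum the first inequality over $t$, add the second, and apply (7) and (8). ∎

## C Proofs of Theorem 3.2 and Lemma 3.2

**Theorem 3.2.** The number of turns of a node is binomial with mean $K/2$. By the Chernoff bound, the schedule is balanced except with probability $Ne^{-K/6}$.

The points $f(t)$ and $z(t)$ are determined by the history before iteration $t$, and $i(t)$ is independent of that history. So the terms $\langle\nabla O(f(t))-g(t),z(t)-f^*\rangle$ are martingale differences, bounded by $4$. By Azuma's inequality their sum is at most $\sqrt{32T\ln(1/\delta)}$ except with probability $\delta$. Combine these two facts with Lemma 3.1 and Theorem 3.1. ∎

**Lemma 3.2.** Under $q$, the variable $\|\xi\|_*$ has the Gamma distribution with shape $d$ and scale $1$. Thus $\Psi(a)\le-d\ln(1-a)\le2da$. By the symmetry of $q$,

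$$
e^{\Psi(a)}\le\mathbb E\cosh(a\|\xi\|_*)=\frac{(1-a)^{-d}+(1+a)^{-d}}2=(1-a^2)^{-d/2}\cosh(d\operatorname{artanh}a).
$$

For $a\le\frac12$ we have $-\ln(1-a^2)\le\frac43a^2$ and $\operatorname{artanh}a\le\frac43a$. Together with $\ln\cosh x\le x^2/2$, these give $\Psi(a)\le\frac23da^2+\frac89d^2a^2\le2d^2a^2$.

For $\ell_\infty$, the coordinates of $\xi$ are independent Laplace variables, so $e^{\Psi(a)}=(1-a^2)^{-d}$.

For $\ell_2$, let $|b|<1$. The integral of $e^{\langle b,\xi\rangle-|\xi|}$ equals $d!$ times the volume of $\{\xi:|\xi|-\langle b,\xi\rangle\le1\}$. This set is an ellipsoid with one semi-axis $(1-|b|^2)^{-1}$ and $d-1$ semi-axes $(1-|b|^2)^{-1/2}$. Hence $e^{\Psi(a)}=(1-a^2)^{-(d+1)/2}$.

In both cases $\Psi(a)\le2da^2$. ∎

## D Proof of Theorem 4.1

Fix the public randomness, and let $D$ and $\hat D$ differ in one record of node $i$. Let $\omega$ list all noise draws in chronological order. Under $D$, its density $p_D(\omega)$ is the product of the initial factors $q$ and one factor (5) for each redraw. We construct a list $\hat\omega$ that produces the same transcript under $\hat D$.

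**The shift.** In the run determined by $(D,\omega)$, let $f_r$ be the query point at the $r$-th turn of node $i$. Put

$$
e_r=-\eta\big(\nabla\hat O_i(f_r)-\nabla O_i(f_r)\big),\qquad\text{so that}\qquad\|e_r\|_*\le2\eta/B .
$$

For a turn $k<K$, with $2^j$ the largest power of two dividing $k$, let

$$
\Delta_k=\sum_{r=k-2^j+1}^{k}e_r .
$$

Obtain $\hat\omega$ by subtracting $\Delta_k$ from the value of register $j$ drawn at turn $k$, for every such $k$. All other draws are unchanged. Each shift depends only on earlier draws, so $\omega\mapsto\hat\omega$ is a bijection that preserves Lebesgue measure.

**The transcripts agree.** Suppose the runs $(D,\omega)$ and $(\hat D,\hat\omega)$ have the same messages before turn $k$ of node $i$. Then their query points agree, and after that turn $\hat s_i-s_i=\sum_{r\le k}e_r$.

Register $l$ was last drawn at turn $k_l=2^l\lfloor k/2^l\rfloor$, where $k_l=0$ denotes initialization. It carries the shift $-\Delta_{k_l}$ if the $l$-th binary digit of $k$ is $1$, and no shift otherwise. The intervals $(k_l-2^l,k_l]$ for the digits equal to $1$ partition $(0,k]$. The shifts therefore cancel $\hat s_i-s_i$, and $\hat m_i=m_i$.

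The other nodes have the same data, draws and query points in both runs. By induction, all messages agree.

**The densities are close.** Since $\Lambda(t)$ is the same in both runs, only the factors (5) belonging to node $i$ can differ. At turn $k$, the argument of one factor $q$ moves by $-\Delta_k$, and $c$ moves by $\Delta_k$. In the dual norm, $\ln q$ is $1$-Lipschitz, and $\ln Z_j$ is $\beta$-Lipschitz because $\phi$ is $1$-Lipschitz. Hence

$$
\ln\frac{p_D(\omega)}{p_{\hat D}(\hat\omega)}\le(1+\beta)\sum_k\|\Delta_k\|_* .
$$

For each fixed $j$, the intervals defining the $\Delta_k$ are disjoint. So each $e_r$ occurs in at most $L$ of them, and the right side is at most $(1+\beta)LK\cdot2\eta/B\le3LK\eta/B$.

Integrate over those $\omega$ whose transcript lies in a given event, and average over the public randomness. ∎

## E Proofs of Theorem 4.2 and Corollary 6.1

**Theorem 4.2.** Let $u=d\varepsilon BN$, which is at least $\max\{d,N\}$. Then $K\ge256u^2$, $8\le L\le9u$ and $\eta T=\varepsilon BN/(6L)$.

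Apply Theorem 3.2 with $\delta=e^{-dL}$. Since $6(dL+\ln N)\le60u^2\le K$, the failure probability is at most $4e^{-dL}\le\min\{e^{-d},u^{-2}\}$.

We have $25(T+1)(1+\eta T)\le K^4\le e^{3L}$. So the first fraction in $\rho$, divided by $\eta T$, is at most

$$
\frac{30L^2}{\varepsilon B}\cdot\frac{d/N+\Psi(2\beta)}{\beta}. \tag{9}
$$

The remaining terms are $\eta/2$, $(d+4)/(2\eta T)$, $\sqrt{32dL/T}$ and $2/T$. Each is $O(dL/(\varepsilon BN))$, and hence at most a constant times (9).

Lemma 3.2 bounds the last fraction in (9) as follows.

| Norm | $\beta$ | Bound |
|---|---|---|
| any | $1/(4N)$ | $8d$ |
| any | $1/(4\sqrt{dN})$ | $6d\sqrt{d/N}$ |
| $\ell_\infty$ or $\ell_2$ | $1/(4\sqrt N)$ | $6d/\sqrt N$ |

This proves the high-probability bounds. Since $\mathcal E\le2$ on $W$, the failure event adds at most $2u^{-2}$ to the expectation. ∎

**Corollary 6.1.** The Lovász extension of a submodular function $\sigma$ is $\sigma(\emptyset)+\max_g\langle g,f\rangle$. The maximum is over vectors $g$ with $g(A):=\sum_{j\in A}g_j\le\sigma(A)-\sigma(\emptyset)$ for all $A$, with equality for the full set. For $f\in[0,1]^d$ the extension equals $\mathbb E\,\sigma(\{j:f_j\ge\theta\})$, where $\theta$ is uniform on $[0,1]$ (Lovász, 1983).

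If $A_+$ is the set of positive coordinates of such a $g$, then $\|g\|_1=2g(A_+)-g(\{1,\dots,d\})\le3$. The extension is therefore convex and $3$-Lipschitz in $\ell_\infty$. Apply Theorem 4.2(b) with $W=[0,1]^d$, and round the output at a public random threshold.

The lower bound is the $\ell_\infty$ case of Theorem 5.1(b). Its linear losses, restricted to the vertices of the cube, are modular functions with values in $[-1,1]$, and can be rescaled to $[0,1]$. ∎

## F Proof of Theorem 5.1

Let $k=\lfloor d/(8\varepsilon)\rfloor$, so that $1\le k\le B$ and $k\ge d/(16\varepsilon)$. We allow a null record whose loss is zero.

**(a)** The unit ball contains $4^d$ points at pairwise distance at least $\frac14$. For each such point $x$, let $D^x$ have $k$ records with loss $\|f-x\|$, and all other records null. On this dataset $\mathcal E(f)=k\|f-x\|/(BN)$.

Suppose $\Pr_{D^x}(\|\hat f-x\|<\frac18)\ge\frac12$ for every $x$. By group privacy, each of these disjoint events has probability at least $e^{-d/8}/2$ on the all-null dataset. Their total probability exceeds $1$, a contradiction.

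**A construction for (b) and (c).** Draw $x_1,\dots,x_N$ independently and uniformly from $\{\pm1\}^d$. Node $i$ holds $k$ copies of $x_i$ and $B-k$ null records. For the $\ell_p$ norm, with conjugate exponent $p'$, let $\ell(f,x)=-d^{-1/p'}\langle f,x\rangle$. With $S=\sum_ix_i$,

$$
\mathcal E(\hat f)=\frac{k}{BN}\,d^{-1/p'}\big(\|S\|_{p'}-\langle\hat f,S\rangle\big). \tag{10}
$$

It suffices to prove the bounds on average over this random dataset.

The likelihood of a transcript $\tau$ is a product with one factor for each node. So the $x_i$ remain independent given $\tau$. By group privacy, the posterior of $x_i$ is at most $e^{\varepsilon k}$ times its prior. Its relative entropy from the prior is therefore at most $d/8$.

Let $b_i=\mathbb E[x_i\mid\tau]$. The variational inequality for relative entropy, applied to $\langle b_i,\cdot\rangle$, gives

$$
\frac d8\ge|b_i|^2-\sum_j\ln\cosh b_{ij}\ge\frac{|b_i|^2}2,\qquad\text{so}\qquad|b_i|^2\le\frac d4 . \tag{11}
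$$

**(b)** Here $p'\in\{1,2\}$. Each coordinate of $S$ has second moment $N$ and fourth moment at most $3N^2$. Hölder's inequality gives

$$
d^{-1/p'}\,\mathbb E\|S\|_{p'}\ge\mathbb E|S_1|\ge\sqrt{N/3}.
$$

For $i\ne i'$, conditional independence gives $\mathbb E\langle b_i,b_{i'}\rangle=\mathbb E\langle x_i,x_{i'}\rangle=0$. Since $\hat f$ is part of $\tau$, (11) yields

$$
d^{-1/p'}\,\mathbb E\langle\hat f,S\rangle\le d^{-1/2}\,\mathbb E\Big|\sum_ib_i\Big|\le\frac{\sqrt N}2 .
$$

Substitute both bounds in (10), and note that $1/\sqrt3>1/2$.

**(c)** Here $p'=\infty$, and $\mathbb E\|S\|_\infty\le h:=\sqrt{2N\ln(2d)}$. With probability at least $\frac12$, the transcript satisfies $\mathbb E[\|S\|_\infty\mid\tau]\le2h$. Condition on such a $\tau$.

By (11), some coordinate $j$ has $\sum_i\operatorname{Var}(x_{ij})\ge3N/4$. By the parallelogram identity, one common choice of sign makes the variables

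$$
Y_i=\pm x_{ij}-\langle\hat f,x_i\rangle\in[-2,2]
$$

have total variance $V\in[3N/4,\,4N]$. They are independent, their sum is at most $\|S\|_\infty-\langle\hat f,S\rangle$, and the mean of their sum is at least $-4h$.

We use Kolmogorov's lower tail bound (Ledoux and Talagrand, 1991, Lemma 8.1). There are absolute constants $c_1,C_1>0$ such that independent variables with $|Y_i-\mathbb EY_i|\le4$ and total variance $V$ satisfy

$$
\Pr\Big(\sum_i(Y_i-\mathbb EY_i)>r\Big)\ge e^{-r^2/V}\qquad\text{whenever }C_1\sqrt V\le r\le c_1V.
$$

Take $r=\min\{\frac12,\frac34c_1\}\cdot\min\{N,\sqrt{dN}\}$. If $C_0$ is large enough, $r$ lies in this range and $r\ge8h$. Also $r^2/V\le d/3$.

Removing the conditioning, (10) gives $\mathcal E(\hat f)\ge kr/(2BN)$ with probability at least $\frac12e^{-d/3}$. This exceeds $e^{-d}$, since the hypothesis forces $d\ge2$. ∎
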